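# Archival E³: The Price of Welfare-Centric Fair Reinforcement Learning at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts for many groups cannot assume that society will keep one standard of fairness. In the *adversarial fair MDP* model of Cousins, Asadi, and Littman, an adversary repeatedly chooses start states and welfare functions, and the agent must either explore or output an ε-optimal policy. We determine how much exploration this takes at high accuracy. Consider $S$ states, $A$ actions, $g$ beneficiaries, horizon $H=1/(1-\gamma)$, values normalized to $[0,1]$, and monotone welfare functions that are 1-Lipschitz in the supremum norm. We give a learner that takes

$$\tilde O\Big(SA\,\min\{g,\,S,\,\varepsilon^{-2}\}\Big(\frac{H}{\varepsilon^2}+\frac{H^3}{\varepsilon}\Big)\Big)$$

exploration actions. It needs no simulator, and it outputs randomized policies with a small amount of memory. We prove a lower bound that matches up to logarithmic factors when $\varepsilon\le H^{-2}$ (given $S\ge16$, $A\ge2$, $\gamma\ge\frac12$, and error and failure probability below absolute constants). Thus, beyond $\varepsilon^{-2}$ beneficiaries, further ones cost only logarithmic factors. With that many beneficiaries and states, however, the optimal rate is $\varepsilon^{-4}$. The lower bound also holds with a simulator, where all weighted utilitarian objectives are known to be learnable at rate $\varepsilon^{-2}$.

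**Keywords:** Fairness, Welfare, Vector-Valued MDPs, Sample Complexity, Exploration

## 1 Introduction

Sequential decisions in lending, medicine, and policing affect many groups, and the accepted way to balance their interests changes over time. Cousins et al. [2022] capture both facts in one model of reinforcement learning (RL). Each of $g$ beneficiaries has its own reward, and an adversary chooses the welfare function that combines their values. The agent may explore only boundedly often. At every other step it must output a nearly optimal policy, after which the adversary may move it anywhere.

Their fair E³ algorithm and its successor [Cousins et al., 2024] show that polynomially many exploration actions suffice. Both estimate each transition distribution in total variation, so their bounds are at least quadratic in $S$. Cousins et al. [2022] ask for learners that explore less. Behind this is a basic question: *how much more experience does fairness require than ordinary RL?*

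The sharpest related results use easier forms of access. For episodes with a fixed start, Wu et al. [2021] learn all weighted sums of the rewards at a cost proportional to $SA\min\{g,S\}/\varepsilon^2$. Miryoosefi and Jin [2022] and Qiu et al. [2024] treat nonlinear objectives in that setting, and Chen and Zhang [2026] obtain optimal rates for a finite list of rewards. The closest result is that of Wang [2026]. Given a simulator and known rewards, learning all weighted sums takes $\tilde\Theta(SAH\varepsilon^{-2}\min\{S,\log(eg)\})$ samples in our normalization.

Every Pareto-optimal policy maximizes some weighted sum, so one might expect the same rate for general welfare. We show that this is false, and we identify the correct rate.

**Contributions**

1. We give a learner for all monotone 1-Lipschitz welfare functions, with sample complexity $\tilde O(SAD(H/\varepsilon^2+H^3/\varepsilon))$, where $D=\min\{g,S,\varepsilon^{-2}\}$ (Theorem 1). For fixed $\varepsilon$ and $\gamma$, this is nearly linear in $S$ and polylogarithmic in $g$. Its policies use memory.
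2. Under mild conditions on the parameters, every learner needs $\Omega(SADH/\varepsilon^2)$ samples (Theorem 2). This holds even with a simulator, known rewards, and arbitrary output policies. The bounds match up to logarithmic factors for $\varepsilon\le H^{-2}$.
3. We introduce a *policy archive*, which lets an agent evaluate its own changing policies with polylogarithmic overhead while an adversary steers its data.
4. For quasiconcave welfare with a linear optimization oracle, the learner runs in expected polynomial time per step (Proposition 1).

## 2 Illuminating Examples

We first fix the model. Taking a state–action pair $z=(s,a)$ yields a fresh draw of a reward vector in $[0,1]^g$, with mean $\mathbf R(z)$, and of a successor with law $P_z$. Both are unknown. Policies may be randomized and history-dependent, and

$$\mathbf V^\pi(s)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\mathbf r_t\in[0,1]^g .$$

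A *welfare function* $\mathcal W:[0,1]^g\to\mathbb R$ is monotone and 1-Lipschitz in $\|\cdot\|_\infty$. Other reward scales and Lipschitz constants only rescale $\varepsilon$. We write $\Delta_g$ for the probability simplex. Tildes hide factors polynomial in $\log(SAgH/(\varepsilon\delta))$.

**Definition 1** (after Cousins et al. [2022])**.** *An adversary, who knows the MDP and the history, picks the initial state and names a welfare function $\mathcal W$ at every step. The agent, at state $s$, does one of two things.*

1. *It **explores**: it takes an action, observes the reward and successor, and moves to the successor.*
2. *It **exploits**: it outputs a policy $\pi$ and observes nothing, and the adversary picks the next state.*

*The agent is an $(\varepsilon,\delta)$-learner with sample complexity $m$ if, for every MDP and adversary, the following holds with probability at least $1-\delta$. It explores at most $m$ times, and every output satisfies $\mathcal W(\mathbf V^\pi(s))\ge\sup_{\pi'}\mathcal W(\mathbf V^{\pi'}(s))-\varepsilon$.*

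The next two examples are informal. The first shows where the rate $\varepsilon^{-4}$ comes from.

**Example 1** (Opposed Pairs)**.** *The agent lands in a state $(i,y)\in[k]\times\{\pm1\}$ with probability $(1+\eta y\xi_i)/(2k)$, where $\xi\in\{\pm1\}^k$ is unknown. It then picks a sign. Beneficiaries come in pairs with opposite interests. Each of $k$ pairs cares about one Hadamard coefficient of the sign, viewed as a function of $i$. One more pair cares about the correlation of the sign with $y$.*

Egalitarian welfare with unequal initial endowments can hold every pair to a prescribed value. If $k\lesssim\varepsilon^{-2}$, the first $k$ pairs can therefore dictate any of $2^k$ sign patterns. Each pattern has a side effect on the last pair, proportional to its correlation with $\xi$, and the agent must cancel that effect. Its answers then reveal $\xi$, which takes about $k/\varepsilon^2$ samples when $\eta\approx\varepsilon$.

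**Example 2** (Stale Evidence)**.** *A rewardless hub leads uniformly to many absorbing leaves. Each leaf has two arms, with rewards $\langle1,0\rangle$ and $\langle0,1\rangle$. The agent has a few samples from the hub and favors arm 1 everywhere. The adversary places it at exactly the sampled leaves, where further learning happens to switch its choice to arm 2.*

The hub samples now report the value $\langle0,\gamma\rangle$, while the truth is close to $\langle\gamma,0\rangle$. The utilitarian value is still estimated perfectly, but its division is entirely wrong. Holding out the hub samples does not help, since the adversary has seen them. Evaluation data should be collected *after* the evaluated policy is fixed, and we must arrange this without resampling everything at each policy change.

## 3 The Archival E³ Algorithm

The algorithm runs two copies of one subroutine, the *certifier*. The *planner* learns policies for finitely many weighted sums. The *evaluator* learns what archived versions of those policies give to each beneficiary. As in fair E³, the agent explores from uncertain states and exploits from the others, and exploration ignores both rewards and welfare.

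The certifier combines known ideas: monotone delayed updates [Strehl et al., 2006], reference values [Sidford et al., 2018, Zhang et al., 2021], policy certificates [Dann et al., 2019], and bonuses of order $1/n$ [Ménard et al., 2021]. The archive adapts the binary decomposition of Bentley and Saxe [1980]. The set of weights comes from Maurey's sampling argument, which Wang [2026] also uses.

**Parameters.** For an integer $d\ge1$, put

$$T=2^d-1,\quad u=\frac{\varepsilon}{8d+21},\quad J=\lceil70H\rceil,\quad\theta=\frac1J,\quad\lambda=\min\Big\{\theta,\frac u{16}\Big\},$$

$$K=\lceil u^{-2}\ln(4SA)\rceil,\qquad\mathcal N=\{w\in\Delta_g:Kw\in\mathbb Z^g\},$$

$$L=\ln\frac{14gT}{\delta}+\min\{\ln(g|\mathcal N|),\,S\ln(T+1)\},$$

$$Z=SA\Big(1+2d^2\ln\frac2u\Big),\qquad m^*=\frac{32HZLd}{u}\Big(\frac{32}u+J^2\Big).$$

Take the least $d$ with $m^*<T$. Since $m^*$ is bounded by a polynomial in $d,S,A,H,1/\varepsilon$, and $\ln(2g/\delta)$, this $d$ is logarithmic. Also $|\mathcal N|\le\min\{g^K,(K+1)^g\}$, so $L=\tilde O(D)$.

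**The certifier.** A certifier runs on an MDP in which each pair $z=(x,a)$ has at most $S$ successors. We write $P_zh$ and $\operatorname{Var}_zh$ for the mean and variance of $h$ at the successor.

A *task* consists of a weight $w\in\Delta_g$ and a nonempty set of permitted actions at each state. Let $V^*,Q^*$ be its optimal normalized values, for reward $w\cdot\mathbf R$ and permitted actions. The certifier keeps two kinds of quantities.

- Shared by all tasks: uncertainties $C(z)$, initially 1, and $U(x)=\max_aC(x,a)$.
- For each task: estimates $Q(z)$, initially 0. The maximum of $Q(x,a)$ over permitted $a$ is $f(x)$, and the *greedy policy* takes the first maximizer.

The visits to each pair $z$ are divided into consecutive *blocks* $j=0,1,\dots$ of length $m_j=2^{\lfloor j/J\rfloor}$. *Epoch* $e$ consists of the $J$ blocks of length $2^e$. At each visit we record $U$ at the successor, before any update. When block $j$ ends, let $Y_j$ be the average of its records, and set

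$$\alpha_j=\min\Big\{\alpha_{j-1},\ (1+\theta)Y_j+\frac{2L}{\theta m_j}\Big\},\qquad\alpha_{-1}=1 .$$

If block $j$ lies in an epoch $e\ge2$, we also update $z$, using the following data.

- Epoch $e-1$ has $n=Jm_j/2$ visits, empirical successor law $P^\circ$, and empirical mean reward $\mathbf R^\circ$. Let $f^\circ$ be $f$ just before its first visit, and let $\alpha^\circ=\alpha_{(e-1)J-1}$.
- Block $j$ has empirical successor law $\hat P$. Let $f_j$ be $f$ just before its first visit.

The update is

$$b=3\theta\alpha^\circ+\frac{2\lambda}H+\frac{2L}{\lambda n}+\frac L{\theta m_j},\qquad q=\frac{w\cdot\mathbf R^\circ}H+\gamma\big[P^\circ f^\circ+\hat P(f_j-f^\circ)\big],$$

$$C(z)\leftarrow\min\{C(z),\gamma\alpha_{j-1}+2b\},\qquad Q(z)\leftarrow\max\{Q(z),\min\{1,q-b\}\}.$$

Thus $U$ never increases, $f$ never decreases, and both stay in $[0,1]$.

**The planner and the archive.** The planner is a certifier on the true MDP. It has one task for each $w\in\mathcal N$, with all actions permitted. *Version* $\nu$ consists of its uncertainty $U^\nu$ and its greedy policies $\pi^\nu_w$ after $\nu$ visits. Define the *level*

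$$\ell_\nu(s)=\big\lfloor\log_{1+1/d}(1+U^\nu(s)/u)\big\rfloor .$$

For $\nu\ge1$, let $\nu^-$ be $\nu$ with its lowest nonzero binary digit cleared. Call $(s,\nu)$ *live* if $\nu=0$ or $\ell_{\nu^-}(s)>\ell_\nu(s)$. Let $[s,\nu]$ be the first live pair among $(s,\nu),(s,\nu^-),(s,\nu^{--}),\dots$. In words, we fall back to older versions as long as the level at $s$ is unchanged. Hence

$$[s,\nu]=(s,\nu')\quad\Longrightarrow\quad u+U^{\nu'}(s)\le(1+1/d)\big(u+U^\nu(s)\big).\tag{1}$$

The *archive* is the MDP whose states are the live pairs. Action $a$ at $(s,\nu)$ draws $(\mathbf r,s')$ from the true pair $(s,a)$ and moves to $[s',\nu]$. The *archived policy* is $\tilde\pi_w(s,\nu)=\pi^\nu_w(s)$. It can be run in the true MDP by remembering the version, which takes at most $d+1$ values along a trajectory.

The archive grows over time. However, once version $\nu$ exists, all states, transitions, and policy choices reachable from $(s,\nu)$ are fixed forever.

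**The evaluator.** This is a certifier on the archive, with uncertainty $\tilde U$. For each $w\in\mathcal N$ and $i\in[g]$, it has a task that puts all weight on beneficiary $i$ and permits only the action of $\tilde\pi_w$. Let $\mathbf F_w(x)\in[0,1]^g$ collect the estimates $f(x)$ of these $g$ tasks. New states enter with $C=1$ and $Q=0$.

**Algorithm 1** Archival E³

```
procedure AgentStep(s, W)
  if no escape is in progress then
    ν ← number of planner visits so far
    if U^ν(s) > u then
      start a planner escape at x ← s
    else if Ũ([s,ν]) > u then
      start an evaluator escape at x ← [s,ν]
    else                                          ▷ Exploit
      p ← distribution on 𝒩 maximizing W(Σ_w p_w F_w([s,ν]))
      return the policy "draw w ~ p, then run π̃_w from [s,ν]"
  return an action maximizing C(x,·) in the escaping certifier

procedure AgentUpdate(r, s')                      ▷ After exploring
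  give this visit to the escaping certifier only
  x ← the successor of x in that certifier's MDP
  if that certifier's uncertainty at x is ≤ u then end the escape
```

**Lemma 1** (Bounded Exploration)**.** *On every run, each certifier makes at most $m^*$ visits.*

*Proof.* Suppose that a certifier's MDP has at most $Z$ pairs. Consider its first $N\le T$ visits $(x_t,a_t,x'_t)$, and let $U_t$ be its uncertainty before visit $t$. The visited pair has $C$-value $U_t(x_t)>u$. We show that $N\le m^*$. Since $m^*<T$, this bounds the total number of visits.

Fix $z$, and let $\Sigma=\sum_jm_j\alpha_j$ over its completed blocks. There are at most $Jd$ of these, so

$$\Sigma\le(1+\theta)\sum_{t:(x_t,a_t)=z}U_t(x'_t)+2J^2dL .$$

Blocks $0,\dots,2J$ contain at most $4J$ visits. For $j\ge2J$, throughout block $j+1$ we have $C(z)\le\gamma\alpha_{j-1}+2b$, with $b$ computed at block $j$. We sum the terms of this bound over visits, using that $\alpha_j$ is nonincreasing.

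- We have $m_{j+1}=m_{j-1}$ unless $j-1$ is one of the last two blocks of a completed epoch, in which case $m_{j+1}=2m_{j-1}$. Those two blocks carry at most a $2/J$ share of their epoch's part of $\Sigma$. So $\sum_jm_{j+1}\alpha_{j-1}\le(1+2\theta)\Sigma$.
- Over the blocks $j$ of epoch $e$, the lengths $m_{j+1}$ total at most $(J+1)2^e\le5J2^{e-2}$. Also $\alpha^\circ$ is the smallest $\alpha$ of epoch $e-2$. So $\sum_jm_{j+1}\alpha^\circ\le5\Sigma$.
- Since $m_{j+1}\le2m_j=4n/J$, the terms of $2b$ containing $L$ contribute at most $16dL/\lambda+4J^2dL$.
- The remaining term contributes $4\lambda/H$ per visit.

The total coefficient of $\Sigma$ is at most $\gamma+32\theta\le1$, and $(\gamma+32\theta)(1+\theta)\le1-\frac1{2H}$. Summing over $z$ gives

$$\sum_tU_t(x_t)\le\Big(1-\frac1{2H}\Big)\sum_tU_t(x'_t)+\frac{4\lambda N}H+Z\Big(4J+\frac{16dL}\lambda+6J^2dL\Big).$$

For $t<N$, either $x_{t+1}=x'_t$, or the escape ended and $U_{t+1}(x'_t)\le u<U_{t+1}(x_{t+1})$. Each state's uncertainty falls by at most 1 in total. Therefore $\sum_tU_t(x'_t)\le\sum_tU_t(x_t)+2Z$. Using $\lambda\le u/16$ and $1/\lambda\le J+16/u$, we get

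$$\frac{Nu}{4H}\le ZdL\Big(\frac{16}\lambda+7J^2\Big)\le8ZdL\Big(\frac{32}u+J^2\Big),$$

so $N\le m^*$.

This applies to the planner, so all versions are below $2^d$. It remains to count the archive's pairs. The level of a state $s$ drops at most $2d\ln(2/u)$ times. For $\nu\ge1$, the pair $(s,\nu)$ is live exactly when $(\nu^-,\nu]$ contains a drop. These intervals have $d$ possible lengths, and those of equal length are disjoint. Each drop therefore creates at most $d$ live pairs, and the archive has at most $Z$ state–action pairs. ∎

**Lemma 2** (Concentration)**.** *With probability at least $1-\delta$, the following hold in both certifiers, for all pairs, tasks, and updates.*

1. *$P_zU\le\alpha_j$ at all times after block $j$ of $z$ ends.*
2. *$\|\mathbf R^\circ-\mathbf R(z)\|_\infty\le\sqrt{L/n}$.*
3. *$|(P^\circ-P_z)f^\circ|\le\lambda\operatorname{Var}_zf^\circ+L/(\lambda n)$.*
4. *$|(\hat P-P_z)(f_j-f^\circ)|\le\theta\operatorname{Var}_z(f_j-f^\circ)+L/(\theta m_j)$.*

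*Proof.* Fix a certifier. Index its blocks and epochs by the visit at which they begin. By Lemma 1 there are at most $T$ of each, and only those of length at most $T$ can finish.

Condition on the entire history before that first visit. The pair $z$, its law, and the test functions on its successors are then fixed. For the evaluator, this uses the fact that existing parts of the archive never change. The subsequent draws at $z$ are i.i.d., where we pad an unfinished block or epoch with unused draws.

For (1), a record $X\in[0,1]$ with conditional mean $\mu$ satisfies $\mathbb Ee^{-\theta X}\le\exp(-\theta\mu/(1+\theta))$. By the resulting supermartingale, $\frac\theta{1+\theta}\sum\mu\le\theta\sum X+L$ over the block, except with probability $e^{-L}$. Each $\mu$ is at least every later value of $P_zU$, so (1) follows.

Part (2) fails with probability at most $2ge^{-L}$ per epoch, by Hoeffding's inequality.

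For (3) and (4), let $h$ take values in $[0,1]$, let $0<\tau\le1$, and let $\bar P$ be the empirical law of $m$ draws. Then $\ln P_ze^{\pm\tau(h-P_zh)}\le\tau^2\operatorname{Var}_zh$. For fixed $h$, Chernoff's method gives

$$|(\bar P-P_z)h|\le\tau\operatorname{Var}_zh+\frac L{\tau m}$$

except with probability $2e^{-L}$. By the variational formula for KL divergence, the same inequality holds for *all* $h$ whenever $m\,\mathrm{KL}(\bar P\|P_z)\le L$. The latter fails with probability at most $(m+1)^Se^{-L}$ [Cover and Thomas, 2006, Theorem 11.2.1].

There are at most $g|\mathcal N|$ tasks. The total failure probability for one certifier is thus at most

$$Te^{-L}\big(1+2g+4\min\{g|\mathcal N|,(T+1)^S\}\big)\le\delta/2 .\qquad∎$$

For the rest of this section, we assume the event of Lemma 2.

**Lemma 3** (Valid Certificates)**.** *In both certifiers, at all times, $\gamma P_{x,a}U\le U(x)$ for every pair $(x,a)$. Moreover, for every task, with greedy policy $\pi$,*

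$$V^*-U-6\lambda\ \le\ f\ \le\ w\cdot\mathbf V^\pi+6\lambda .$$

*Proof.* Each $C(z)$ either equals 1 or is at least $\gamma\alpha_{j-1}\ge\gamma P_zU$ for some completed block $j$. This proves the first claim.

Fix a task. Write $r(z)=w\cdot\mathbf R(z)/H$, $\sigma_z^2=\operatorname{Var}_zV^*$, and $\Phi=3-(1-V^*)^2\in[2,3]$. For permitted $z=(x,a)$ we have $P_zV^*\le V^*(x)+1/H$. Hence $(1-P_zV^*)^2\ge(1-V^*(x))^2-2/H$, and

$$\sigma_z^2\le\Phi(x)-P_z\Phi+2/H\le\Phi(x)-\gamma P_z\Phi .\tag{2}$$

We show by induction over time that, for permitted $z=(x,a)$,

$$Q^*(z)-C(z)-2\lambda\Phi(x)\ \le\ Q(z)\ \le\ r(z)+\gamma P_zf+2\lambda\sigma_z^2 .\tag{3}$$

This implies the lemma. At an optimal action, the left inequality gives $f\ge V^*-U-2\lambda\Phi$. At the greedy action, the right inequality and (2) give

$$(f-2\lambda\Phi)(x)\le r(z)+\gamma P_z(f-2\lambda\Phi),$$

so $f-2\lambda\Phi\le w\cdot\mathbf V^\pi$.

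Inequality (3) holds when $Q=0$ and $C=1$, and it persists at pairs that are not updated. Consider an update of $z$. Let $U^\circ$ and $U_j$ be the uncertainties at the times when $f^\circ$ and $f_j$ were taken. By induction,

$$|V^*-f^\circ|\le U^\circ+6\lambda,\qquad0\le f_j-f^\circ\le U^\circ+12\lambda .$$

Both differences are at most 1 in absolute value, and $P_zU^\circ\le\alpha^\circ$. Therefore

$$\operatorname{Var}_zf^\circ\le2\sigma_z^2+2(\alpha^\circ+6\lambda),\qquad\operatorname{Var}_z(f_j-f^\circ)\le\alpha^\circ+12\lambda .$$

Insert these bounds into Lemma 2. Using $\lambda\le\theta$, $24\theta\le1/H$, and $\sqrt{L/n}\le\lambda+L/(\lambda n)$, we obtain

$$|q-r(z)-\gamma P_zf_j|\le b+2\lambda\sigma_z^2 .$$

Since $f_j\le f$, the right inequality of (3) is preserved. Next, $f_j\ge V^*-U_j-2\lambda\Phi$ and $P_zU_j\le\alpha_{j-1}$. With (2), these give

$$q-b\ge Q^*(z)-(\gamma\alpha_{j-1}+2b)-2\lambda\Phi(x).$$

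The right side is at most 1, so clipping at 1 is harmless. The left inequality of (3) thus holds whether or not $C(z)$ changes. ∎

**Lemma 4** (Archived Policies)**.** *If $U^\nu(s)\le u$, then every $w\in\mathcal N$ satisfies*

$$w\cdot\mathbf V^{\tilde\pi_w}([s,\nu])\ge\max_\pi w\cdot\mathbf V^\pi(s)-8(d+1)u .$$

*Proof.* Use the planner's task $w$. The loss of any policy is the expected discounted sum of the nonnegative gaps $V^*(s_t)-Q^*(s_t,a_t)$.

Put $G_\nu=u+U^\nu$. By Lemma 3 and $12\lambda\le u$, policy $\pi_w^\nu$ loses at most $G_\nu(s')$ from any state $s'$. Also, $\gamma^tG_\nu(s_t)$ is a supermartingale under every policy.

Run $\tilde\pi_w$ from $[s,\nu]$. Let $\tau_0=0$, and let $\tau_1,\tau_2,\dots$ be the times at which the version changes. There are at most $d$ changes, since each clears a binary digit. Let $\nu_i$ be the version at time $\tau_i$, and set $y_i=\mathbb E[\gamma^{\tau_i}G_{\nu_i}(s_{\tau_i})]$, counting zero if $\tau_i=\infty$.

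By (1), $y_0\le2u(1+1/d)$. By optional stopping and (1), $y_{i+1}\le(1+1/d)y_i$. During $[\tau_i,\tau_{i+1})$ the policy agrees with $\pi_w^{\nu_i}$, so the gaps in that interval contribute at most $y_i$. The total loss is at most $2u(d+1)(1+1/d)^{d+1}\le8(d+1)u$. ∎

**Theorem 1.** *For all $\varepsilon,\delta\in(0,1)$, Algorithm 1 is an $(\varepsilon,\delta)$-learner for monotone 1-Lipschitz welfare functions. It outputs mixtures of finite-memory policies, and its sample complexity is*

$$2m^*=\tilde O\Big(SA\min\{g,S,\varepsilon^{-2}\}\Big(\frac H{\varepsilon^2}+\frac{H^3}\varepsilon\Big)\Big).$$

*Proof.* Lemma 1 bounds the exploration. Suppose that the agent exploits at $s$. Abbreviate $\mathbf V_w=\mathbf V^{\tilde\pi_w}([s,\nu])$ and $\mathbf F_w=\mathbf F_w([s,\nu])$. Lemma 3, applied to the evaluator, gives

$$\|\mathbf F_w-\mathbf V_w\|_\infty\le u+6\lambda\le2u\qquad\text{for all }w\in\mathcal N.\tag{4}$$

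Given $w\in\Delta_g$, let $w'\in\mathcal N$ be the empirical distribution of $K$ draws from $w$. By Hoeffding's inequality, $|(w-w')\cdot\mathbf R(z)|\le u$ holds for all $z$ with probability at least $\frac12$. Fix such a $w'$. For any policy $\pi$, Lemma 4 gives

$$w\cdot\mathbf V_{w'}\ge w\cdot\mathbf V^\pi(s)-(8d+10)u .$$

This holds for every $w$. By the minimax theorem, some distribution $p$ on $\mathcal N$ therefore satisfies

$$\sum_{w'}p_{w'}\mathbf V_{w'}\ge\mathbf V^\pi(s)-(8d+10)u$$

in every coordinate. By monotonicity and the Lipschitz property, its welfare is at least $\mathcal W(\mathbf V^\pi(s))-(8d+10)u$. By (4), maximizing estimated welfare loses at most another $4u$. The total is below $\varepsilon$. ∎

Algorithm 1 as written keeps exponentially many tasks. This can be avoided.

**Proposition 1.** *Suppose that each $\mathcal W$ is also quasiconcave, and comes with oracles for evaluating it and for minimizing linear functions over its superlevel sets. Then Theorem 1 can be achieved in expected time polynomial in $S,A,g,H,1/\varepsilon$, and $\log(1/\delta)$ per step.*

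*Proof.* Exploration uses only the uncertainties, which do not depend on the tasks. For any single $w\in\mathcal N$, we can compute $\tilde\pi_w$ and $\mathbf F_w$ by replaying the stored visits. It remains to find a good mixture at an exploitation state $s$.

Let $\hat{\mathbf R}(z)$ be the vector $\mathbf R^\circ$ from the planner's latest update at $z$, or zero if there has been none. Let $\rho(z)=\|\hat{\mathbf R}(z)-\mathbf R(z)\|_\infty$. By Lemma 2 and the definition of $b$,

$$C(z)\ge\min\{1,\ \rho(z)/H+\gamma P_zU\}.$$

Value iteration from zero then shows that every policy has normalized value at most $U(s)\le u$ for the reward $\rho$.

Given $w\in\Delta_g$, sample $w'$ as before until $|(w-w')\cdot\hat{\mathbf R}(z)|\le u$ for all $z$. This takes at most two attempts in expectation. It ensures $|(w-w')\cdot\mathbf V^\pi(s)|\le3u$ for every $\pi$. By Lemma 4 and (4),

$$w\cdot\mathbf F_{w'}\ge w\cdot\mathbf V^\pi(s)-(8d+16)u .$$

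For each $c\in\{\mathcal W(\mathbf 0)+ju:j=0,1,\dots\}$ with $c\le\mathcal W(\mathbf 1)$, run multiplicative weights [Freund and Schapire, 1999] for $\lceil u^{-2}\ln(2g)\rceil$ rounds. At weight $w_t$, use the loss vector $\mathbf F_{w'_t}-\mathbf v_t\in[-1,1]^g$, where $\mathbf v_t$ minimizes $w_t\cdot\mathbf v$ subject to $\mathcal W(\mathbf v)\ge c$. The average regret is at most $2u$.

If $c\le\mathcal W(\mathbf V^\pi(s))$, the averages over rounds therefore satisfy $\bar{\mathbf F}\ge\bar{\mathbf v}-(8d+18)u$ in every coordinate. Quasiconcavity gives $\mathcal W(\bar{\mathbf v})\ge c$. Output the uniform mixture from the run with the largest $\mathcal W(\bar{\mathbf F})$. The grid costs $u$ and (4) costs $2u$, so the total loss is at most $(8d+21)u=\varepsilon$. ∎

## 4 A Matching Lower Bound

We now make Example 1 precise. The paired absorbing states follow Jin et al. [2020]. Rare exits and action codes also appear in the lower bound of Wang [2026]. The new ingredient is the use of opposed beneficiaries, which force the agent to learn $k$ bits per state–action pair with only $O(k+\log A)$ rewards.

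**Theorem 2.** *Let $S\ge16$, $A\ge2$, $g\ge4\lceil8\ln A\rceil$, $\gamma\ge\frac12$, $\varepsilon\le10^{-5}$, and $\delta\le\frac12$. Every $(\varepsilon,\delta)$-learner has sample complexity*

$$\Omega\Big(\frac{SAH}{\varepsilon^2}\min\{g,S,\varepsilon^{-2}\}\Big).$$

*This holds even if rewards are known and deterministic, each exploration step may sample any state–action pair, and every welfare function has the form $\mathcal W(\mathbf v)=\min_j(\mathbf v_j-\mathbf t_j)$.*

*Proof.* **The MDPs.** Let $\eta=1056\varepsilon\le\frac1{48}$. Let $k$ be the largest power of two not exceeding $\min\{S/4,g/8,\eta^{-2}\}$. Let $h_1,\dots,h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix.

Put $l=\lceil8\ln A\rceil$. Choose codewords $c_a\in\{\pm1\}^l$, one per action, at pairwise Hamming distance at least $l/4$. A greedy choice works, since a ball of radius $l/4$ has mass at most $e^{-l/8}\le1/A$. Also give one action the sign $+1$ and the others the sign $-1$.

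There are $2k$ absorbing states $(i,y)\in[k]\times\{\pm1\}$. The other $S-2k\ge S/2$ states are *hubs*. Each hub–action pair has a hidden vector $\xi^{s,a}\in\{\pm1\}^k$. Action $a$ stays at hub $s$ with probability $\gamma$, and moves to $(i,y)$ with probability

$$(1-\gamma)\frac{1+\eta y\xi_i^{s,a}}{2k}.$$

Define a *signed reward* in $[-1,1]^{l+k+1}$. At a hub, it is $(c_a,0,0)$. At $(i,y)$, for an action of sign $b$, it is $(0,bh_i,by)$. Each signed coordinate $x$ defines two beneficiaries, with rewards $(1\pm x)/2$. This uses $2(l+k+1)\le g$ beneficiaries, and any others copy the first.

Let $\beta=\gamma/(1+\gamma)\in[\frac13,\frac12]$. For any policy started at hub $s$, let $p_a$ be the share of its discounted time at the hub that is spent on action $a$. Let $b_a(i,y)\in[-1,1]$ be its discounted average sign after exiting through $a$ to $(i,y)$, taken to be zero if $p_a=0$. These numbers are determined by the policy and do not depend on $\xi$, since the exit time has a known law. The signed value of the policy is

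$$\Big((1-\beta)\sum_ap_ac_a,\ \ \beta\sum_ap_a\Psi_a\Big),\qquad\Psi_a=\sum_{i,y}\frac{1+\eta y\xi^{s,a}_i}{2k}\,b_a(i,y)\,(h_i,y).$$

**The welfare functions.** For an action $a$ and a pattern $\zeta\in\{\pm1\}^k$, define the signed target

$$\big((1-\beta)c_a,\ \beta\Psi^\zeta\big),\qquad\Psi^\zeta=\Big(\frac1{2k}\sum_i\zeta_ih_i,\ 0\Big).$$

Let $\mathbf t\in[0,1]^g$ be the corresponding vector of beneficiary values, and let $\mathcal W_{a,\zeta}(\mathbf v)=\min_j(\mathbf v_j-\mathbf t_j)$. This function does not depend on $\xi$.

The target is attained in every instance. It suffices to play $a$ at the hub and to use the average signs $b_a(i,y)=\zeta_i/(2(1+\eta y\xi_i^{s,a}))$. An $\varepsilon$-optimal policy therefore gives each beneficiary at least $\mathbf t_j-\varepsilon$. Since beneficiaries are paired, each signed coordinate is then within $2\varepsilon$ of its target.

**Decoding one answer.** Fix such a policy, and write $\xi=\xi^{s,a}$. In each code coordinate, the actions that disagree with $c_a$ have total weight at most $2\varepsilon$. Averaging over the coordinates gives $1-p_a\le8\varepsilon$. Consequently,

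$$\|\Psi_a-\Psi^\zeta\|_\infty\le2\varepsilon/\beta+16\varepsilon\le22\varepsilon=\eta/48.\tag{5}$$

With $b_i^\pm=\frac12\big(b_a(i,1)\pm b_a(i,-1)\big)$, we have

$$\Psi_a=\Big(\frac1k\sum_i(b_i^++\eta\xi_ib_i^-)h_i,\ \ \frac1k\sum_i(b_i^-+\eta\xi_ib_i^+)\Big).$$

By orthogonality, every $x\in\mathbb R^k$ satisfies $\|\sum_ix_ih_i\|_\infty\ge\|x\|_2\ge\|x\|_1/\sqrt k$. The first $k$ coordinates of (5) thus give

$$\frac1k\sum_i\Big|b_i^+-\frac{\zeta_i}2\Big|\le\frac{\eta\sqrt k}{48}+\eta\le\frac2{48}.$$

The last coordinate of (5) now gives

$$\Big|-\frac2{\eta k}\sum_ib_i^--\frac{\zeta\cdot\xi}k\Big|\le2\Big(\frac1{48}+\frac2{48}\Big)=\frac18 .$$

The quantity $-\frac2{\eta k}\sum_ib_i^-$ is a score computed from the output policy alone. Given correct answers for all $\zeta$, the pattern with the largest score has $\zeta\cdot\xi/k\ge\frac34$. It differs from $\xi$ in at most $k/8$ coordinates.

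**Counting information.** Draw all $B=(S-2k)Ak\ge16$ hidden bits uniformly. The adversary goes through all triples $(s,a,\zeta)$. For each, it names $\mathcal W_{a,\zeta}$ and returns the agent to $s$ whenever it can, until the agent outputs a policy at $s$. Every unsuccessful attempt uses an exploration step.

Let $m$ be the learner's sample complexity. Stop when all triples are answered, or just before exploration step $m+1$. With probability at least $\frac12$, the transcript yields an estimate of the hidden bits with at most $B/8$ errors.

A Hamming ball of that radius has mass at most $e^{-9B/32}$. By Fano's inequality, the mutual information $I$ between the bits and the transcript satisfies

$$I\ge\tfrac12\cdot\tfrac{9B}{32}-\ln2\ge B/12 .$$

On the other hand, compare with the MDP whose exits are uniform. Each sample has KL divergence at most $(1-\gamma)\eta^2$ from its counterpart there, by the $\chi^2$ bound. The adversary never uses $\xi$, so the chain rule gives $I\le m\eta^2/H$. Hence

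$$m\ge\frac{BH}{12\eta^2}\ge\frac{SAHk}{24\eta^2}.$$

Finally, $k=\Omega(\min\{g,S,\varepsilon^{-2}\})$. ∎

**Corollary 1.** *Let $S\ge16$, $A\ge2$, $g\ge1$, $\gamma\ge\frac12$, $\delta\le\frac14$, and $\varepsilon\le\min\{10^{-5},H^{-2}\}$. The optimal sample complexity in Definition 1 is*

$$\tilde\Theta\Big(\frac{SAH}{\varepsilon^2}\min\{g,S,\varepsilon^{-2}\}\Big).$$

*Proof.* Theorems 1 and 2 cover everything except the lower bound for $g<4\lceil8\ln A\rceil$. In that case $D=O(\log A)$, so a single-reward bound suffices. Wang [2026, Theorem 3.1] shows that $\tilde\Omega(SAH/\varepsilon^2)$ simulator queries are needed to find an $\varepsilon$-optimal policy for all start states with probability $\frac34$. That result assumes $S\ge3$, $A\ge2$, $H\ge2$, and normalized $\varepsilon\le1/4096$, and it allows history-dependent policies. A fair learner solves this problem: give all beneficiaries the same reward, take $\mathcal W(\mathbf v)=\mathbf v_1$, and present each start state in turn. ∎

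## 5 Discussion

With a simulator and known rewards, $\tilde O(SAH/\varepsilon^2)$ samples serve every weighted utilitarian objective [Wang, 2026]. By Theorem 2, serving every egalitarian objective with endowments can take $\Omega(SAH/\varepsilon^4)$, with only $O(\varepsilon^{-2}+\log A)$ beneficiaries. Learning to divide value on demand is thus polynomially harder than learning to maximize it. At high accuracy, on the other hand, the adversary's control of the start state and the lack of a simulator cost only logarithmic factors.

Three limitations remain. First, for $\varepsilon>H^{-2}$ our bounds differ by a factor of about $\varepsilon H^2$. Second, our policies remember a sampled weight and a version. Stationary policies attain the same optimum, but we do not know whether they can be learned at this rate. Third, Theorem 2 uses many welfare functions with unequal endowments, so it does not settle the rate for smaller families.

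**In Conclusion** For monotone 1-Lipschitz welfare, policies with memory, and the parameter range of Corollary 1, adversarial fair learning costs a factor of $\min\{g,S,\varepsilon^{-2}\}$ more than single-reward learning, up to logarithms. Exploration that ignores both rewards and welfare achieves this rate.
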